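# The Price of Continuity for Adaptive Reduced Bases: Sharp Oversampling Thresholds for the Deep Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive reduced order models such as the Deep Orthogonal Decomposition (DOD) use a basis that varies continuously with time and with $p$ geometric parameters. They are motivated by the small Kolmogorov $n$-widths of the solution submanifolds obtained by freezing these variables. We determine how much of this accuracy a continuous basis with $N'$ modes can retain uniformly. For $n\ge\max\{p,2\}$, the worst-case loss factor $\kappa$ is finite if and only if $N'\ge n+p$, and it equals one if and only if $N'\ge(p+2)n$. Between these thresholds,
$$\kappa^2-1\asymp\min\{p+1,\ \sqrt n,\ n/(N'-n-p+1)\}$$
with absolute constants. For the mean-square training functional, $n+p$ smooth modes match the local $n$-mode POD to any tolerance at every parameter and time, without a spectral gap. One further mode gives a quasi-optimal basis whose Lipschitz constant is independent of the number of degrees of freedom and has optimal order in the tolerance. The lower bounds hold for every continuous architecture. They occur for advection-diffusion problems and are stable under perturbation.

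## 1 Introduction

Reduced order models replace an expensive discretized PDE by a few modes. For moving fronts and dominant advection no small fixed basis is accurate, because the Kolmogorov widths decay slowly [1, 2]. In many such problems the slow decay is caused only by the time $t$ and by some geometric parameters $\mu\in\mathbb R^p$. Once these are frozen, the remaining solutions lie close to a subspace of small dimension $n$. This hybrid structure suggests a basis that moves with $(\mu,t)$.

Moving bases have been built by interpolation on the Grassmann manifold [3], by dynamical low-rank approximation [4], and recently by neural networks. Franco, Manzoni, Zunino and Hesthaven introduced the DOD [5], and Kotowski and Ohlberger extended it to hybrid-type parabolic PDEs [6]. Both papers show that a network can match the frozen widths *on average* over the geometric parameters. Such a bound allows the basis to fail completely on a small set. To obtain uniform approximation and complexity bounds, [6, Assumption 6] postulates that the optimal basis is Lipschitz, and its regularity is left there as an open question. Franco [7] showed that optimal subspaces can be chosen measurably and are continuous when they are unique, but can jump at eigenvalue crossings.

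Additional modes are a natural remedy. Fanaskov et al. [8] found that predicting larger subspaces greatly improves subspace regression. Kressner and Lam [9] proved that a constant oversampled random sketch is quasi-optimal in the mean. Their uniform bound concerns one parameter and carries a further discretization term. In band theory, Cornean, Gontier, Levitt and Monaco [10] showed that one extra band restores smoothness for complex families in three dimensions, under assumptions on the crossings. The closest general result is the comparison theorem of Toms [11]. For positive complex matrix functions on a $d$-dimensional space, a pointwise rank surplus of $(d-1)/2$ makes one function dominate the other in the sense of Cuntz. For families of exact rank, a surplus proportional to the dimension should therefore be regarded as classical. These results do not determine the loss relative to the Kolmogorov widths.

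In this article we determine that loss. Let $\kappa$ be the worst-case ratio between the best uniform error of a continuous basis with $N'$ modes and the largest frozen $n$-width. Our main result, Theorem 9, gives for $n\ge\max\{p,2\}$
$$
\kappa^2-1\ \begin{cases}=\infty,& N'<n+p,\\[1mm] \asymp\min\Big\{p+1,\ \sqrt n,\ \dfrac{n}{N'-n-p+1}\Big\},& n+p\le N'<(p+2)n,\\[2mm] =0,& N'\ge(p+2)n.\end{cases}
$$
Thus quasi-optimality costs one mode per geometric parameter and none for time. At the first threshold the loss is of order $\min\{\sqrt{p+1},n^{1/4}\}$. We also prove a continuous Eckart–Young–Mirsky theorem (Theorem 4) and construct quasi-optimal Lipschitz bases without any hypothesis on the optimal basis (Theorem 10).

The proofs use several known ideas: the flow of subspace iteration [12], the convex relaxation of widths [13], random sketching [9, 14], the lemma of Knaster, Kuratowski and Mazurkiewicz (KKM) [15], and Euler class obstructions of the kind used by Villadsen [16]. The $\sqrt n$ regime arises because the last two obstructions compete for the same parameter directions.

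Section 2 formulates the problem, and Section 3 constructs continuous bases. Section 4 contains the error and Lipschitz bounds, and Section 5 gives a parabolic example. The appendices state the cited tools and prove the auxiliary results.

## 2 Mathematical Formulation of the Problem

Let $\Theta\subset\mathbb R^p$ be a compact box with nonempty interior (a point if $p=0$), let $\Theta'$ be a compact subset of a Euclidean space, and let $T>0$. We write
$$x=(\mu,t)\in X:=\Theta\times[0,T],\qquad \nu\in\Theta'.$$
The full order solution is $u(x,\nu)\in\mathbb R^{N_h}$. We use coordinates that are orthonormal for the mass matrix, so the norm $|\cdot|$ is Euclidean. Matrices carry the spectral norm, and $\lambda_1\ge\lambda_2\ge\cdots$ denote the eigenvalues of a symmetric matrix.

**Assumption 1.** The map $u:X\times\Theta'\to\mathbb R^{N_h}$ is continuous, and $1\le N'<N_h$.

**Definition 1 (Frozen and adaptive widths).** The *frozen width* is the largest Kolmogorov $n$-width of a solution submanifold,
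$$\bar d_n(u):=\sup_{x\in X}\ \inf_{\dim U\le n}\ \max_{\nu\in\Theta'}\operatorname{dist}(u(x,\nu),U).$$
An *adaptive basis* is a continuous map $\mathbb V:X\to\mathbb R^{N_h\times N'}$ with orthonormal columns. Its *error* is
$$\max_{x,\nu}|u(x,\nu)-\mathbb V(x)\mathbb V(x)^Tu(x,\nu)|.$$
The *adaptive width* $D_{N'}(u)$ is the infimum of this error over all adaptive bases.

**Definition 2 (Price of continuity).** The number $\kappa=\kappa_p(n,N')$ is the least constant such that $D_{N'}(u)\le\kappa\,\bar d_n(u)$ for all $N_h$, $\Theta'$ and $u$ satisfying Assumption 1. We put $\kappa=\infty$ if no finite constant works.

Given a probability measure on $\Theta'$, the correlation matrix is $\int uu^T\,d\nu$ and the DOD functional of [6] is
$$J(x,\mathbb V):=\int_{\Theta'}|u(x,\nu)-\mathbb V\mathbb V^Tu(x,\nu)|^2\,d\nu .$$
If $\sigma_k(x)^2$ are the decreasing eigenvalues of the correlation matrix, the minimum of $J(x,\cdot)$ over $n$ modes is $\sum_{k>n}\sigma_k(x)^2$. It is attained by the local Proper Orthogonal Decomposition (POD). A selection of minimizers is called an *optimal DOD*.

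## 3 Deep Orthogonal Decomposition with Oversampling

### 3.1 Networks and subspaces

A DOD is a matrix-valued neural network followed by orthonormalization. We omit the pre-reduction step, since all results can also be applied to the pre-reduced solutions. A DOD whose network output has full rank is an adaptive basis. Conversely, every adaptive basis is a uniform limit of such DODs [17], and also of smooth adaptive bases. All three classes give the same width $D_{N'}$.

Let $\mathrm{Gr}$ be the manifold of $N'$-dimensional subspaces of $\mathbb R^{N_h}$. Since $X$ is contractible, every continuous $W:X\to\mathrm{Gr}$ has a continuous orthonormal basis, and so does $W^\perp$. It therefore suffices to construct subspaces.

For symmetric $K$ and $W\in\mathrm{Gr}$, let
$$\theta_1(K,W)\ge\dots\ge\theta_{N_h-N'}(K,W)$$
be the eigenvalues of the compression of $K$ to $W^\perp$. They are continuous in $(K,W)$, and they are monotone and $1$-Lipschitz in $K$.

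### 3.2 Relaxation and extension

The next three statements are proved in Appendix B. A *dominant $r$-space* of $K$ is the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. It need not be unique.

**Lemma 1.** *The functions $s\mapsto\theta_i(K,e^{sK}W)$ are nonincreasing. If $W^\perp\cap E=\{0\}$ for some dominant $r$-space $E$, their limits as $s\to\infty$ are at most $\lambda_{r+i}(K)$.*

**Lemma 2 (Uniform relaxation).** *Let $\mathcal C$ be a compact set of pairs $(K,W)$ that can be covered by $O(h^{-k})$ balls of radius $h$ as $h\to0$. Let $r\ge1$ and $N'\ge r+k$. Then, for almost every invertible matrix $H$ and every $\delta>0$, there is $s\ge0$ such that*
$$\theta_i(K,e^{sK}HW)<\lambda_{r+i}(K)+\delta\qquad\text{for all }(K,W)\in\mathcal C\text{ and all }i.$$

Applied on $X$, this lemma costs $p+1$ modes. Applying it on successive time slices saves one mode. The next result does so and can also make use of a subspace that is already accurate over part of $\Theta$.

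**Proposition 3 (Extension).** *Let $r\ge1$ and $N'\ge r+p$. Let $K(x)$ be symmetric matrices and $\beta_i(x)$ real numbers, all continuous on $X$. Call $W$ admissible at $x$ if $\theta_i(K(x),W)<\beta_i(x)$ for all $i$. Let $Y\subset\Theta$ be a compact polyhedron, possibly empty, such that*

1. *$\lambda_{r+i}(K)<\beta_i$ on $\overline{\Theta\setminus Y}\times[0,T]$ for all $i$;*
2. *some continuous $W^0:X\to\mathrm{Gr}$ is admissible on $Y\times[0,T]$.*

*Then there is a continuous $W:X\to\mathrm{Gr}$ that is admissible everywhere.*

### 3.3 Comparison with the local POD

**Theorem 4 (Continuous Eckart–Young–Mirsky theorem).** *Let $N'\ge n+p$ and $\delta>0$. For every continuous symmetric matrix function $K$ on $X$ there is a smooth adaptive basis $\mathbb V$ with*
$$\theta_i(K(x),\operatorname{span}\mathbb V(x))<\lambda_{n+i}(K(x))+\delta\qquad\text{for all }x\text{ and }i.$$
*In particular, there is a smooth adaptive basis with*
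$$J(x,\mathbb V(x))<\sum_{k>n}\sigma_k(x)^2+\delta\qquad\text{for every }x\in X.$$
*Both statements also hold with a DOD in place of a smooth basis.*

*Proof.* Apply Proposition 3 with $r=n$, $Y=\emptyset$ and $\beta_i=\lambda_{n+i}(K)+\delta$. The inequalities are strict on a compact set, so they survive the approximations of Section 3.1. For the correlation matrix we have $J=\sum_i\theta_i$, and the second statement follows on replacing $\delta$ by $\delta/N_h$. ∎

For a continuous matrix family $A(x)$ and $K=AA^T$, the $\theta_i$ give the squared singular values of $(I-\mathbb V\mathbb V^T)A$. Hence one smooth basis competes with the rank-$n$ truncated SVD in all unitarily invariant norms at once. Proposition 8 below shows that $n+p$ cannot be lowered if $n\ge p$ or if $p$ is even.

## 4 Error and complexity analysis

### 4.1 Upper bounds

The worst-case error is not governed by a correlation matrix. We replace that matrix by an average of local projectors.

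Fix $\varepsilon>\bar d_n(u)$, and let $(w_a)$ be a finite partition of unity on $X$ with sufficiently small supports. By uniform continuity there are $n$-dimensional spaces $U_a$ with $\operatorname{dist}(u(x,\nu),U_a)\le\varepsilon$ for all $x\in\operatorname{supp}w_a$ and all $\nu$. Let $R_a$ be the orthogonal projector onto $U_a^\perp$. Then
$$G(x):=\sum_aw_a(x)R_a\qquad\text{satisfies}\qquad\langle u(x,\nu),G(x)u(x,\nu)\rangle\le\varepsilon^2.\tag{4.1}$$

**Lemma 5.** *The eigenvalues $\gamma_1\le\gamma_2\le\cdots$ of any convex combination $G=\sum_aw_aR_a$ satisfy*
$$\gamma_{n+1}\ge\max_aw_a,\qquad\gamma_{r+1}\ge\frac{r+1-n}{r+1}\quad(n\le r<N_h).$$

*Proof.* The first bound follows from $G\succeq w_aR_a$. Let $P$ project onto $r+1$ lowest eigenvectors. Then $(r+1)\gamma_{r+1}\ge\operatorname{tr}(GP)=\sum_aw_a\operatorname{tr}(R_aP)\ge r+1-n$. ∎

**Proposition 6.** *Let $N'=n+p+j$ with $j\ge0$. Then*
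$$\kappa^2\le\min\Big\{p+2,\ 1+\frac n{j+1},\ 4+\sqrt{8n}\Big\}.$$
*If $N'\ge(p+2)n$, then $\kappa\le1$.*

*Proof.* For $\rho>0$ put $K=(G+\rho I)^{-1}$. If $z$ is the projection of $u$ onto $W^\perp$, then $|z|^4=\langle u,z\rangle^2\le\langle u,K^{-1}u\rangle\langle z,Kz\rangle$. Thus
$$\operatorname{dist}(u,W)^2\le(\varepsilon^2+\rho\|u\|_\infty^2)\,\theta_1(K,W).\tag{4.2}$$
We may let $\rho\to0$ and then $\varepsilon\to\bar d_n(u)$. To prove $\kappa^2\le\beta$, it therefore suffices to find a continuous $W$ with $\theta_1(K,W)<\beta$ on $X$.

*The first two bounds.* Use the hat functions of a fine triangulation of $X$. At most $p+2$ of them are nonzero at any point. Lemma 5 gives
$$\lambda_{n+1}(K)<p+2,\qquad\lambda_{n+j+1}(K)<1+\frac n{j+1}.$$
Apply Proposition 3 with $Y=\emptyset$ and constant $\beta_i$, taking $r=n$ and $r=n+j$ respectively.

*The third bound.* Now use the products $w_a(\mu)v_i(t)$ of the hat functions of fine triangulations of $\Theta$ and $[0,T]$, with projectors $R_{a,i}$. For an integer $\ell\ge1$ define the polyhedron
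$$Y:=\{\mu\in\Theta:\max_aw_a(\mu)\le1/(2\ell)\}.$$
On $\overline{\Theta\setminus Y}\times[0,T]$ some product weight is at least $1/(4\ell)$, so $\lambda_{n+1}(K)<4\ell$ there.

Suppose $Y\ne\emptyset$. At $\mu\in Y$ at least $2\ell$ of the $w_a$ are positive. Lower the $\ell$ largest of them to the value of the $(\ell+1)$-st largest. This removes mass at most $1/2$. After normalization we obtain weights $\hat w_a\le2w_a$ that are continuous on $Y$. The vector $\hat w$ sums to one, is supported on the vertices of one $p$-simplex, and has $\ell+1$ equal positive entries. It therefore ranges in a polyhedron of dimension at most $p-\ell$. On $Y\times[0,T]$ put
$$\hat K:=\Big(\sum_{a,i}\hat w_av_iR_{a,i}+\rho I\Big)^{-1}.$$
Then $K\preceq2\hat K$, and Lemma 5 gives $\lambda_{n+\ell}(\hat K)<1+n/\ell$. Since $\hat K$ is a Lipschitz function of $(\hat w,t)$, its values can be covered by $O(h^{-(p-\ell+1)})$ balls of radius $h$.

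Extend $\hat K$ to a continuous symmetric function on $X$, and fix $W_*\in\mathrm{Gr}$. Apply Lemma 2 to $\hat K(Y\times[0,T])\times\{W_*\}$ with $r=n+\ell-1$ and $k=p-\ell+1$. This is allowed because $r+k=n+p$. We obtain $W^0(x)=e^{s\hat K(x)}HW_*$ with
$$\theta_1(K,W^0)\le2\theta_1(\hat K,W^0)<2+2n/\ell\qquad\text{on }Y\times[0,T].$$
If $Y$ is empty, take $W^0$ constant. In both cases Proposition 3 with $r=n$ yields $\kappa^2\le\max\{4\ell,2+2n/\ell\}$. The choice $\ell=\lceil\sqrt{n/2}\,\rceil$ gives the third bound.

*The case $N'\ge(p+2)n$.* Return to a triangulation of $X$. A $k$-simplex of its barycentric subdivision corresponds to a chain of simplices $S_0\subsetneq\dots\subsetneq S_k$. Assign to it the space $U=\sum_{a\in S_0}U_a$, summed over the vertices of $S_0$. Then
$$\dim U\le(p+2-k)n\le N'-k,$$
and passing to a face can only enlarge $U$. The orthonormal $(N_h-N')$-frames in $U^\perp$ form a nonempty $(k-1)$-connected space by (A1).

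By induction on $k$ we can thus construct a continuous frame on $X$ that lies in the assigned $U^\perp$ on each simplex. Its orthogonal complement $W(x)$ contains some $U_a$ with $x\in\operatorname{supp}w_a$. Its error is at most $\varepsilon$. ∎

### 4.2 Lower bounds

Let $\Delta=\{w\in[0,1]^{k+1}:w_0+\dots+w_k=1\}$. The following version of the KKM lemma for vector bundles is proved in Appendix B.

**Lemma 7.** *Let $\Xi$ be a vector bundle over a closed manifold $B$. Assume that its Euler class is nonzero, either modulo two or, if $\Xi$ is oriented, over the integers. Rank zero is allowed. Let $\sigma$ be a section of the pullback of $\Xi$ to $B\times\Delta$, and let $f_0,\dots,f_k$ be continuous real functions on $B\times\Delta$ with $\sum_if_i\le0$. Then $\sigma$ has a zero at which $f_i\le0$ for every $i$ with $w_i>0$.*

**Proposition 8.** *Let $n\ge1$ and $b,k,q\ge0$ be integers satisfying one of the following conditions:*

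1. *$q=0$ and $k\le p+1$;*
2. *$1\le q\le n+b$ and $q+k\le p$;*
3. *$q\ge2$ is even and $q+k\le p$.*

*Put*
$$N:=n+b+q,\qquad\eta:=\frac1{k+1}\Big\lceil\frac{(k+1)b}{n+b}\Big\rceil .$$
*There is a Lipschitz family $u$ in $\mathbb R^N$ with $|u|\le1$ and $\bar d_n(u)\le\sqrt\eta$ that has the following property. Every adaptive basis with fewer than $N$ modes is, at some $x$, orthogonal to a solution $u(x,\nu)$ of norm one. In cases 1 and 2 this remains true for bases in any larger space $\mathbb R^{N+m}$.*

*Proof. Step 1: a twisted system of lines.* We choose a closed $q$-manifold $M$ and mutually orthogonal lines $L_1(y),\dots,L_{n+b}(y)\subset\mathbb R^N$ that depend smoothly on $y\in M$. Let $F(y)$ be their sum and $\Pi_y$ the projector onto it.

In case 1, $M$ is a point and the lines are the coordinate axes.

In case 2, take $M=(\mathbb{RP}^1)^q$ and $\mathbb R^N=(\mathbb R^2)^q\oplus\mathbb R^{n+b-q}$. The lines are $y_1,\dots,y_q$ in their respective planes, together with the remaining axes. The bundle $F^\perp$ is a sum of $q$ Möbius bundles, one over each circle.

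In case 3, take $M=S^q$ and $\mathbb R^N=\mathbb R^{q+1}\oplus\mathbb R^{n+b-1}$. The lines are $\mathbb Ry$ and the remaining axes, so that $F^\perp=TS^q$.

Tori and spheres embed smoothly as hypersurfaces of $\mathbb R^{q+1}$. In each case we may therefore regard $M\times\Delta$ as a subset of the interior of $X$. Choose a Lipschitz retraction $x\mapsto(y,w)$ of a neighbourhood onto it. Let $0\le\chi\le1$ be a smooth cutoff supported in this neighbourhood and in the interior of $X$, with $\chi=1$ near $M\times\Delta$.

*Step 2: the family.* For $0\le i\le k$ let $R_i(y)$ project onto the sum of the $b$ lines with indices $ib+1,\dots,ib+b$, taken modulo $n+b$. Each line occurs at most $(k+1)\eta$ times. Hence
$$\sum_{i=0}^k|R_i(y)z|^2\le(k+1)\eta\,|z|^2.\tag{4.3}$$
Let $\Theta'$ be the unit ball of $\mathbb R^N$, and define
$$u(x,\nu):=\frac{\chi(x)\,\Pi_y\nu}{\max\Big\{1,\ \eta^{-1/2}\max_i\dfrac{w_i}{|w|_\infty}|R_i(y)\nu|\Big\}}.\tag{4.4}$$
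For $b=0$ the denominator is taken to be one. Choose $i$ with $w_i=|w|_\infty$. Then $|R_i(y)u|\le\sqrt\eta$ for all $\nu$, and this is the distance from $u$ to the sum of the other $n$ lines. So $\bar d_n(u)\le\sqrt\eta$.

*Step 3: a missed solution.* Consider an adaptive basis in $\mathbb R^{N+m}$ with fewer than $N$ modes, where $m=0$ in case 3. Its orthogonal complement has rank at least $m+1$, so it contains a continuous orthonormal $(m+1)$-frame $Z(x)$ on $X$. For $x=(y,w)\in M\times\Delta$ and $v\in S^m$ put
$$z=Z(x)v,\qquad\sigma=(I-\Pi_y)z,\qquad f_i=|R_i(y)z|^2-\eta .$$
The $f_i$ are even in $v$, and $\sigma$ is odd. With $B=M\times\mathbb{RP}^m$, the $f_i$ are therefore functions on $B\times\Delta$, and $\sigma$ is a section of the pullback of
$$\Xi=\mathcal L\otimes(F^\perp\oplus\mathbb R^m),$$
where $\mathcal L$ is the tautological line bundle of $\mathbb{RP}^m$.

In cases 1 and 2, let $\omega_0$ and $\omega_1,\dots,\omega_q$ be the first Stiefel–Whitney classes of $\mathcal L$ and of the Möbius bundles. Since $\omega_0^{m+1}=0$, the Euler class of $\Xi$ modulo two is
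$$\omega_0^m\prod_{i=1}^q(\omega_i+\omega_0)=\omega_0^m\,\omega_1\cdots\omega_q\ne0.$$
In case 3 we have $\Xi=TS^q$, whose integral Euler class is nonzero because $q$ is even.

By (4.3), Lemma 7 applies. It gives a point at which $z\in F(y)$ and $|R_i(y)z|\le\sqrt\eta$ whenever $w_i>0$. There (4.4) gives $u(x,z)=z$. This is a unit vector orthogonal to the basis. ∎

**Remark 1.** In cases 1 and 2, a network cannot escape the bound by losing rank. Suppose that the column span of a continuous matrix function with $N'<N$ columns has distance less than one from every solution. By compactness, a residual uniformly less than one is achieved with bounded coefficients. Appending $\rho I$ in $N'$ new coordinates gives a matrix of full rank whose error is still less than one for small $\rho$. This contradicts Proposition 8.

### 4.3 The price of continuity

We can now prove the main result.

**Theorem 9.** *Let $n\ge2$ and $p\ge0$.*

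*(a) If $N'<n+p$, then $\kappa=\infty$. The only possible exception is $N'=n+p-1$ with $p$ odd and $p>n$.*

*(b) If $n+p\le N'<(p+2)n$, then*
$$\frac\Phi6\le\kappa^2-1\le4\Phi,\qquad\Phi:=\min\Big\{p+1,\ \sqrt n,\ \frac n{N'-n-p+1}\Big\}.$$
*If moreover $N'<n+\lfloor n/(p+1)\rfloor$, then $\kappa=\sqrt{p+2}$.*

*(c) If $N'\ge(p+2)n$, then $\kappa=1$.*

*For $n\ge p$ the examples giving the lower bounds remain valid in every larger state space.*

*Proof.* (a) Use Proposition 8 with $b=k=0$, so that $\eta=0$. Take $q=p$ if $p$ is even or $p\le n$, and $q=p-1$ otherwise.

(b) Write $N'=n+p+j$. The upper bound follows from Proposition 6 and the inequality $\min\{n,3+\sqrt{8n}\}\le4\sqrt n$.

For the lower bound let $1\le k\le p+1$, and let $q$ be the largest even integer not exceeding $\max\{p-k,0\}$. Then $q\ge p-k-1$. Proposition 8 gives $\kappa^2\ge1/\eta$ provided $N'<n+b+q$. This holds in particular when
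$$b\ge j+k+2.\tag{4.5}$$

If $\Phi\ge3$, take $k=\lfloor\Phi/3\rfloor$ and $b=j+k+2$. Then
$$kb\le k^2+2k(j+1)\le\frac n9+\frac{2n}3\le n.$$
Hence $\eta=1/(k+1)$ and $\kappa^2-1\ge k\ge\Phi/6$.

If $\Phi<3$, take $k=\min\{p+1,\lceil(j+2)/(n-1)\rceil\}$ and $b=kn$, so that $\eta=k/(k+1)$. If $k=p+1$, then $n+b=(p+2)n>N'$. Otherwise $k(n-1)\ge j+2$, which is (4.5). Moreover,
$$k\le1+\frac{j+1}{n-1}\le1+\frac2\Phi\le\frac5\Phi .$$
Thus $\kappa^2-1\ge1/k\ge\Phi/5$.

For the exact value take $q=0$, $k=p+1$ and $b=\lfloor n/(p+1)\rfloor$. Then $\eta=1/(p+2)$, which matches Proposition 6.

(c) Proposition 6 gives $\kappa\le1$. Equality holds for $u(x,\nu)=\nu$ on the unit ball of $\mathbb R^{N'+1}$.

Finally, if $n\ge p$, all choices above have $q\le n$. They then fall under case 1 or 2 of Proposition 8. ∎

For example, a basis that depends only on time loses exactly the factor $\sqrt2$ for $n\le N'<2n$, and nothing for $N'\ge2n$.

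### 4.4 Lipschitz bounds

The preceding constructions do not control how fast the basis moves. One mode above the first threshold, this speed can be bounded independently of $N_h$.

**Theorem 10.** *Let $u$ be $L$-Lipschitz in $x$, uniformly in $\nu$, with $L>0$. Let $r\ge n\ge2$, $N'\ge r+p+1$ and $N_h\ge2N'$. Put*
$$\eta:=\max\Big\{\frac1{p+2},\ \frac{r+1-n}{r+1}\Big\}.$$
*For every $\delta>0$ there is an adaptive basis with error at most $2\eta^{-1/2}(\bar d_n(u)+\delta)$ and*
$$\operatorname{Lip}(\mathbb V)\le C_p\Big(\frac{N'}{N'-r}\Big)^{4p+8}\frac L\delta ,$$
*where $C_p$ depends only on $p$.*

*Proof.* Put $d=p+1$, $k=N'-r\ge d$ and $A=N'/k$. All constants below depend only on $p$. Rescale $x$ so that $L=\delta$.

Fix a periodic triangulation of $\mathbb R^d$ with simplices of diameter at most one, and keep the simplices that meet $X$. For each vertex $a$, let $U_a$ be an optimal $n$-space at the point of $X$ nearest to $a$. With the hat functions $w_a$, (4.1) holds on $X$ for $\varepsilon=\bar d_n(u)+\delta$.

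Let $E(x)$ be the spectral subspace of $G(x)$ for $[0,\eta)$. By Lemma 5 it has dimension at most $r$. It lies in the sum of the $U_a$ with $w_a(x)>0$, because $G(x)$ is the identity on the orthogonal complement of that sum.

*Step 1: a local sketch.* Fix a subspace $F_0$ of dimension $N'+k$. Let $\Pi_a$ project onto the sum of $F_0$, $U_a$ and all $U_{a'}$ with $a'$ adjacent to $a$. Its rank is at most $CN'$. With independent standard Gaussian $N_h\times N'$ matrices $\Omega_a$, put
$$\Gamma(x):=\frac1{\sqrt{N'}}\sum_aw_a(x)\Pi_a\Omega_a .$$
If $\mathbb E$ is an orthonormal basis of $E(x)$ or of $F_0$, then $\sqrt{N'}\,\mathbb E^T\Gamma(x)$ has independent centred Gaussian entries. Their common variance lies in $[1/(d+1),1]$.

For $0<\tau<1$, choose in each simplex a $c_1\tau$-net with at most $C(c_1\tau)^{-d}$ points. Call the simplex good if $\|\Pi_a\Omega_a\|\le C_1\sqrt{N'}$ at its vertices and if, at each of its net points $x_0$,
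$$\sigma_{\min}(\Gamma(x_0))\ge2\tau,\qquad|\Gamma(x_0)^Tv|\ge2\tau|v|\quad\text{for }v\in E(x_0).$$
On a good simplex, $\Gamma$ has norm at most $C_1$ and Lipschitz constant at most $CC_1$. Let $v$ be a unit vector in the spectral subspace of $G(x)$ for $[0,\eta/2]$. By (A4), $v$ is within $Cc_1\tau$ of $E(x_0)$ for the nearest net point $x_0$. If $c_1$ is small in terms of $C_1$, it follows that throughout the simplex
$$\sigma_{\min}(\Gamma(x))\ge\tau,\qquad|\Gamma(x)^Tv|\ge\tau\quad\text{for all such }v.\tag{4.6}$$

By (A2), the condition at the vertices fails with arbitrarily small probability when $C_1$ is large. Now put $\tau=c_2A^{-(d+1)}$. For small $c_2$, (A2) bounds the probability of failure at some net point by
$$C(c_1\tau)^{-d}(C\tau A)^{k+1}\le C(c_1\tau)^{-d}(C\tau A)^{d+1}\le C'c_1^{-d}c_2 .$$
If $\dim E(x_0)<r$, we add independent Gaussian rows before using (A2).

Each of these events is independent of the events of all simplices that share no vertex with the given one. Choose $C_1$, $c_1$ and $c_2$ in this order. The local lemma (A3) then gives a realization in which all simplices are good.

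*Step 2: correction of the sketch.* Let $f(\lambda)=f_0(\lambda/\eta)$, where $0\le f_0\le1$ is a fixed smooth compactly supported function that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Let $P(x)$ project onto $\ker\Gamma(x)^T$, and put $B=(I-f(G))P$. By (A4), $\operatorname{Lip}(B)\le C/\tau$.

For $z\in\ker\Gamma^T$ we have $z=f(G)z+Bz$, so (4.6) gives
$$\tau|f(G)z|\le|\Gamma^Tf(G)z|=|\Gamma^TBz|\le C|Bz|.$$
Consequently
$$|Bz|\ge c\tau|z|,\qquad\langle z,Bz\rangle\ge|Bz|^2\ge c\tau|z||Bz|.\tag{4.7}$$
Thus $B$ has constant rank $N_h-N'$. By (A4), the projector $P'$ onto its range satisfies $\operatorname{Lip}(P')\le C\tau^{-2}$.

By (4.7), the largest principal angle between the ranges of $P$ and $P'$ has cosine at least $c\tau$. The same holds for their orthogonal complements. Hence $(I-P')\Gamma$ has smallest singular value at least $c\tau^2$ and Lipschitz constant at most $C\tau^{-2}$. Its orthonormal polar factor $\mathbb V$ is a basis of $\ker P'$, and (A4) gives
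$$\operatorname{Lip}(\mathbb V)\le C\tau^{-4}\le C_pA^{4p+8}.$$
Undoing the scaling contributes the factor $L/\delta$.

Finally, the range of $P'$ lies in the spectral subspace of $G$ for $(\eta/4,1]$. By (4.1), $|P'u|^2\le4\varepsilon^2/\eta$. ∎

With $r=n$, the theorem needs only $n+p+1$ modes. With $r=2n$ and $N'=3n+p$, it gives error at most $3(\bar d_n+\delta)$ and Lipschitz constant at most $C_pL/\delta$. Frozen widths of order $n^{-\alpha}$ therefore yield bases with uniform error $O((N')^{-\alpha})$ and Lipschitz constant $O(L(N')^{\alpha})$, as long as $2N'\le N_h$.

**Remark 2.** For fixed $N'$, the order $L/\delta$ cannot be improved. Let $u(t)=\sum_{i=0}^{4N'}h_i(t)e_i$, where the $h_i$ are adjacent tents of small height $\varepsilon$ and slope $L$, with peaks at $t_i$. Then $\bar d_1(u)=0$. If the error is at most $\varepsilon/2$, then $|\mathbb V(t_i)^Te_i|^2\ge3/4$ for all $i$. On the other hand, $\sum_i|\mathbb V(t_0)^Te_i|^2\le N'$, so one of these terms is at most $1/4$. Since $|t_i-t_0|\le8N'\varepsilon/L$, this forces $\operatorname{Lip}(\mathbb V)\ge L/(32N'\varepsilon)$.

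## 5 A Parabolic Benchmark Problem

We now realize the obstruction by a transport problem with a manufactured source. Let $1\le q\le\min\{n,p\}$ and $N=n+q$. Let $u=\chi\Pi_y\nu$ be the family from case 2 of Proposition 8 with $b=k=0$. We use the smooth retraction of a tubular neighbourhood, and we give $\Theta'$ the uniform probability measure.

Choose orthonormal profiles $\varphi_1,\dots,\varphi_N\in C_c^\infty(0,h)\subset L^2(\mathbb R)$, and put
$$\psi(\xi;x,\nu):=\sum_{i=1}^Nu_i(x,\nu)\,\varphi_i(\xi-t).$$
For any diffusion coefficient $a>0$, this function solves
$$\partial_t\psi+\partial_\xi\psi-a\,\partial_\xi^2\psi=f,\qquad\psi|_{t=0}=0,$$
with the smooth source $f=\sum_i\big(\partial_tu_i\,\varphi_i(\xi-t)-a\,u_i\,\varphi_i''(\xi-t)\big)$.

The frozen width $\bar d_n(\psi)$ is zero. The total solution manifold contains of order $1/h$ orthonormal translates, so a fixed basis needs that many modes for small uniform error. The problem thus appears ideal for a DOD with $n$ modes.

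**Proposition 11.** *Let $\mathbb V$ be an adaptive basis in $L^2(\mathbb R)$ with $N'=n+q-1$ modes. Its error is one, and $J(x,\mathbb V(x))\ge1/(N+2)$ at some $x$. If $\mathbb V$ is $\Lambda$-Lipschitz, then*
$$\int_XJ(x,\mathbb V(x))\,dx\ge c\,(1+\Lambda)^{-q},$$
*where $c>0$ depends only on the problem.*

*Proof.* The set where $\chi=1$ contains a neighbourhood of $M$ diffeomorphic to the product of $M$ and a ball, on which the retraction is the first projection. Step 3 of the proof of Proposition 8 applies to each parallel copy of $M$.

Undoing the translation by $t$ preserves the continuity of $\mathbb V$. The resulting basis is a uniform limit of adaptive bases in finite-dimensional spaces that contain all $\varphi_i$. By Step 3 and compactness, each copy of $M$ contains a point $x$ and a unit vector $z\in F(y)$ such that $\psi(\cdot;x,z)$ is orthogonal to $\mathbb V(x)$. There the error is one, and
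$$J(x,\mathbb V(x))\ge\int_{\Theta'}\langle\nu,z\rangle^2\,d\nu=\frac1{N+2}.$$

If $\mathbb V$ is $\Lambda$-Lipschitz, then $x\mapsto J(x,\mathbb V(x))$ is $C(1+\Lambda)$-Lipschitz. On each copy of $M$ it is therefore at least $1/(2N+4)$ on a set of $q$-dimensional measure at least $c(1+\Lambda)^{-q}$. Fubini's theorem completes the proof. ∎

The obstruction is thus visible in the mean-square loss as well. A root-mean-square error $\varepsilon$ forces a Lipschitz constant of order at least $\varepsilon^{-2/q}$, while the worst-case error stays equal to one.

The failure is also stable. Let $\tilde\psi$ be any continuous family within uniform distance $\rho$ of $\psi$, such as a discretization or the solution for perturbed data. Then
$$\bar d_n(\tilde\psi)\le\rho,\qquad D_{N'}(\tilde\psi)\ge1-\rho.$$
An optimal DOD for $\tilde\psi$ has $J^{1/2}\le\rho$ everywhere. Every continuous basis has $J^{1/2}\ge(N+2)^{-1/2}-\rho$ somewhere. Hence [6, Assumption 6] fails on an open set of problems, and on this set no continuous basis with $N'$ modes is even close to optimal uniformly.

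## 6 Conclusion

We have determined how many modes a continuous reduced basis needs in order to exploit the frozen Kolmogorov widths. For $n\ge\max\{p,2\}$, quasi-optimality requires exactly $n+p$ modes and optimality requires exactly $(p+2)n$. The loss in between is known up to absolute constants. The first threshold also governs the DOD training functional, and one further mode gives quasi-optimal bases with mesh-independent Lipschitz bounds.

These results concern the existence of bases and do not analyze network training. Two cases remain open here: the value $N'=n+p-1$ for odd $p>n$, and a Lipschitz bound as in Theorem 10 with exactly $n+p$ modes.

## References

[1] M. Ohlberger, S. Rave. Reduced basis methods: success, limitations and future challenges. *Proceedings of Algoritmy* (2016), 1–12.

[2] J. S. Hesthaven, B. Peherstorfer, B. Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397 (2026).

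[3] D. Amsallem, C. Farhat. Interpolation method for adapting reduced-order models and application to aeroelasticity. *AIAA J.* 46 (2008), 1803–1813.

[4] O. Koch, C. Lubich. Dynamical low-rank approximation. *SIAM J. Matrix Anal. Appl.* 29 (2007), 434–454.

[5] N. R. Franco, A. Manzoni, P. Zunino, J. S. Hesthaven. Deep orthogonal decomposition: a continuously adaptive data-driven approach to model order reduction. arXiv:2404.18841 (2024).

[6] D. Kotowski, M. Ohlberger. A new adaptive deep learning based reduced order model for hybrid-type parabolic PDEs: rigorous error analysis and applications. arXiv:2604.22512 (2026).

[7] N. R. Franco. Measurability and continuity of parametric low-rank approximation in Hilbert spaces: linear operators and random variables. arXiv:2409.09102 (2024).

[8] V. Fanaskov, V. Trifonov, A. Rudikov, E. Muravleva, I. Oseledets. Deep learning for subspace regression. arXiv:2509.23249 (2025).

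[9] D. Kressner, H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. arXiv:2302.12761 (2023).

[10] H. Cornean, D. Gontier, A. Levitt, D. Monaco. Localised Wannier functions in metallic systems. arXiv:1712.07954 (2017).

[11] A. S. Toms. Comparison theory and smooth minimal C\*-dynamics. arXiv:0805.1688 (2008).

[12] U. Helmke, J. B. Moore. *Optimization and Dynamical Systems*. Springer, 1994.

[13] K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.* 36 (2007), 1764–1776.

[14] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53 (2011), 217–288.

[15] B. Knaster, C. Kuratowski, S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14 (1929), 132–137.

[16] J. Villadsen. Simple C\*-algebras with perforation. *J. Funct. Anal.* 154 (1998), 110–116.

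[17] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6 (1993), 861–867.

[18] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[19] J. Milnor, J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

[20] N. Alon, J. H. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.

[21] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[22] R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* 16 (1995), 327–332.

## Appendix A Topological and Matrix Tools

**(A1) Topology** [18, 19]. The space of orthonormal $l$-frames in $\mathbb R^{l+k}$ is nonempty and $(k-1)$-connected. Vector bundles over a box are trivial. The pullback of the Thom class by the zero section is the Euler class. Modulo two this is the top Stiefel–Whitney class, which is multiplicative under direct sums. For even $q\ge2$, the Euler class of $TS^q$ is twice a generator.

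**(A2) Gaussian matrices** [14, Section 10 and Proposition A.3]. For a standard Gaussian $l\times(l+k)$ matrix $\Omega$ with $l\ge2$, $k\ge0$, and for $s>0$,
$$\mathbb P\big(\sigma_{\min}(\Omega)\le s\big)\le\Big(\frac{e\,s\sqrt{l+k}}{k+1}\Big)^{k+1},\qquad\mathbb P\big(\|\Omega\|\ge\sqrt l+\sqrt{l+k}+s\big)\le e^{-s^2/2}.$$

**(A3) Lovász local lemma** [20]. Consider finitely many events, each mutually independent of all but at most $D$ others. If each has probability at most $1/(e(D+1))$, then with positive probability none occurs.

**(A4) Perturbation bounds** [21, 22]. Let $G$ and $G'$ be symmetric, and let $g>0$. A unit vector in the spectral subspace of $G$ for $(-\infty,a]$ is within $\|G-G'\|/g$ of the spectral subspace of $G'$ for $(-\infty,a+g)$. For $f\in C_c^\infty(\mathbb R)$, Fourier inversion gives $\|f(G)-f(G')\|\le C_f\|G-G'\|$ in every dimension.

Let $A$ and $A'$ have equal rank and nonzero singular values at least $s$. The projectors onto their ranges differ by at most $\|A-A'\|/s$. If both have full column rank, their orthonormal polar factors differ by at most $2\|A-A'\|/s$.

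## Appendix B Proofs for Main Matter

*Proof of Lemma 1.* We have $(e^{sK}W)^\perp=e^{-sK}W^\perp$. For $z\ne0$ let $v=e^{-sK}z/|e^{-sK}z|$. Then
$$\frac d{ds}\langle v,Kv\rangle=-2\big(|Kv|^2-\langle v,Kv\rangle^2\big)\le0.$$
The Courant–Fischer formula, taken over subspaces of $W^\perp$, gives the monotonicity.

If $W^\perp\cap E=\{0\}$, then $W^\perp$ lies in the graph of a linear map $S:E^\perp\to E$. In an eigenbasis adapted to $E$, the matrix $e^{-sK}$ maps this graph to the graph of
$$S_s=\big(e^{-s(\lambda_a-\lambda_b)}S_{ab}\big)_{a\le r<b}.$$
Since $\lambda_a\ge\lambda_b$, these maps converge to a limit $S_\infty$ whose entries vanish unless $\lambda_a=\lambda_b$. The graph of $S_\infty$ is therefore invariant under $K$, with eigenvalues $\lambda_{r+1},\dots,\lambda_{N_h}$. By interlacing, $\theta_i(K,e^{sK}W)$ is at most the $i$-th eigenvalue of the compression of $K$ to the graph of $S_s$. That eigenvalue tends to $\lambda_{r+i}$. ∎

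*Proof of Lemma 2.* We first split $\mathcal C$ into countably many pieces. On each piece we want Lipschitz choices of an orthonormal basis $\mathbb E$ of a dominant $r$-space of $K$ and an orthonormal basis $\mathbb V$ of $W$.

Fix the ordered list of eigenvalue multiplicities. Among the matrices with this list, the eigenprojectors are locally Lipschitz, because they are given by contour integrals of the resolvent. Near a given matrix, apply them to one of its eigenbases and orthonormalize. This gives $\mathbb E$ locally, and $\mathbb V$ is obtained in the same way. Countably many such neighbourhoods cover $\mathcal C$.

Fix a piece. Call $H$ bad if $\mathbb V^TH^T\mathbb Ea=0$ for some point of the piece and some $a\in S^{r-1}$. The product of the piece and the sphere has an $h$-net of size $O(h^{-(k+r-1)})$. In a fixed bounded set of matrices, every bad $H$ satisfies
$$|\mathbb V^TH^T\mathbb Ea|\le Ch$$
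at some net point. The $N'$ components of this vector are Frobenius inner products of $H$ with orthonormal matrices. Each net point thus accounts for a set of measure $O(h^{N'})$. The total measure is $O(h^{N'-k-r+1})$, which tends to zero. So the bad matrices form a null set.

Let $H$ be invertible and not bad for any piece. Then Lemma 1 applies to $(K,HW)$ at every point of $\mathcal C$. The subsets of $\mathcal C$ on which the required inequalities hold at time $s$ are open, increase with $s$, and cover $\mathcal C$. By compactness, one of them is all of $\mathcal C$. ∎

*Proof of Proposition 3.* Put
$$\phi(x,W):=\max_i\big(\theta_i(K(x),W)-\beta_i(x)\big),\qquad\phi_*(x):=\max_i\big(\lambda_{r+i}(K(x))-\beta_i(x)\big).$$
Admissibility means $\phi<0$. Throughout, $Q$ is a box of dimension at most $p$.

*Step 1: relaxing a slice.* Let $x:Q\to X$ and $W:Q\to\mathrm{Gr}$ be continuous, and let $\delta>0$. We claim that there is a homotopy $(W_s)_{0\le s\le1}$ starting at $W$ such that, on $Q$,
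$$\phi(x,W_s)\le\phi(x,W)+\delta,\qquad\phi(x,W_1)\le\phi_*(x)+\delta.\tag{B.1}$$
Choose a Lipschitz symmetric $K'$ within $\delta/4$ of $K\circ x$, and a Lipschitz $W'$ close to $W$. Lemma 2 applies to the image of $(K',W')$ with $k=p$, and we may take $H$ close to $I$. If the approximations are close enough, the short geodesics from $W$ to $HW'$ raise $\phi$ by at most $\delta/2$.

Then follow the flow $e^{sK'}HW'$ until Lemma 2 holds with tolerance $\delta/2$. By Lemma 1, the function $\phi$ computed with $K'$ does not increase along the flow. Replacing $K$ by $K'$ changes $\phi$ and $\phi_*$ by at most $\delta/4$. This proves (B.1).

*Step 2: time stepping.* Let $x:Q\times[0,1]\to X$ be continuous with $\phi_*\circ x<0$. We claim that every admissible continuous $W$ on $Q\times\{0\}$ has an admissible continuous extension to $Q\times[0,1]$.

Choose $\delta>0$ such that $\phi_*\circ x\le-4\delta$ everywhere and $\phi\le-3\delta$ on the initial slice. Choose $0=t_0<\dots<t_m=1$ so that $t\mapsto\phi(x(y,t),W)$ varies by at most $\delta/2$ on each subinterval, uniformly in $y\in Q$ and $W\in\mathrm{Gr}$.

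Suppose that $\phi\le-3\delta$ at time $t_l$. Apply Step 1 to $W(\cdot,t_l)$ and $x(\cdot,t_{l+1})$, and run the homotopy during $[t_l,t_{l+1}]$. On this interval
$$\phi\le-3\delta+\tfrac\delta2+\delta+\tfrac\delta2<0.$$
At its end, (B.1) gives $\phi\le-3\delta$ again. Induction proves the claim.

*Step 3: the relative problem.* Extend $K$ and the $\beta_i$ constantly in time to $I=[-1,T]$. Apply Step 1 on $Q=\Theta$ to $W^0(\cdot,0)$. For small $\delta$, the hypotheses and (B.1) show that the homotopy is admissible over $Y$ and that $W_1$ is admissible on all of $\Theta$. Define
$$W=W^0\ \text{on }Y\times[0,T],\qquad W(\cdot,-s)=W_s\ \text{on }Y,\qquad W(\cdot,-1)=W_1\ \text{on }\Theta.$$

Triangulate $\Theta$ with $Y$ as a subcomplex, and treat the remaining simplices $S$ in order of increasing dimension. Each lies in $\overline{\Theta\setminus Y}$, so $\phi_*<0$ on $S\times I$. The pair
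$$\big(S\times I,\ (S\times\{-1\})\cup(\partial S\times I)\big)$$
is homeomorphic to $(Q\times[0,1],Q\times\{0\})$ with $\dim Q=\dim S$. Step 2 therefore extends $W$ over $S\times I$. Restricting the final map to $X$ proves the proposition. ∎

*Proof of Lemma 7.* Suppose that the conclusion fails. Put $g_i=w_i\max\{f_i,0\}$. Then $g\ne0$ at every zero of $\sigma$. Let $\pi$ be the orthogonal projection of $\mathbb R^{k+1}$ onto $\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)$. Consider the two consecutive homotopies of sections of $\Xi\oplus\mathbf 1^\perp$,
$$\big(\sigma,\ \pi((1-s)g+sw)\big)\qquad\text{and}\qquad\big((1-s)\sigma,\ \pi w\big),\qquad0\le s\le1.$$

Neither vanishes on $B\times\partial\Delta$. For the second this holds because $\pi w\ne0$ there. For the first, consider a zero of $\sigma$. There $(1-s)g+sw$ is nonzero and has a zero coordinate, so it is not a multiple of $\mathbf 1$.

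All these sections therefore pull the Thom class back to the same element of $H^*(B\times\Delta,B\times\partial\Delta)$. For the last section $(0,\pi w)$, this element is the cross product of the Euler class of $\Xi$ with a generator of $H^k(\Delta,\partial\Delta)$. It is nonzero by the Künneth theorem.

Hence the first section $(\sigma,\pi g)$ has a zero. There the $g_i$ are equal and not all zero. So all $f_i$ are positive, which contradicts $\sum_if_i\le0$. ∎
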